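# On optimality conditions in control of elliptic systems of variational inequalities without directional differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of variational inequalities for linear coercive systems in divergence form, whose state takes values in a closed convex set $K\subset\mathbb R^m$ with nonempty interior. No smoothness of $K$ is required, so the solution map need not be directionally differentiable. In every space dimension we obtain exact pointwise necessary optimality conditions. They are of Mordukhovich type, with an explicit curvature term, wherever $K$ is $C^2$-diffeomorphic to a polyhedron near the state, or the adjoint state or its negative is interior to the tangent cone. On the remaining set they are of Clarke type. Control constraints may be arbitrary closed sets. State constraints require calmness and, in addition, compactness of the constraint operator or regularity of $K$ along the state. Both enter through Clarke normal cones. An example shows that directional differentiability and pointwise strong stationarity can fail for semidefinite constraints.

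**Keywords.** Vector obstacle problem, M-stationarity, maximal monotone operator, curvature, calmness, capacity.

## 1 Introduction

Strings in tubes, systems of membranes, phase fractions and matrix-valued order parameters all lead to variational inequalities which confine a vector field to a convex set $K$. Their optimal control is a *mathematical program with equilibrium constraints* (MPEC). Since the work of Mignot [12], its analysis has largely rested on directional differentiability of the solution map.

For $K=[0,\infty)$, Outrata, Jarušek and Stará [14] used this property to derive fuzzy optimality conditions under calmness. For strings they passed to exact conditions of *Mordukhovich (M-) type*, first found in [11], and they showed that their argument breaks down for membranes. Harder and Wachsmuth [9] later proved that the limiting normal cone is too large for this purpose in dimension two and higher. Regularization gives the weaker conditions of *Clarke (C-) type*, see [1], and [13] for state constraints. It gives M-stationarity under an additional convergence assumption on the multipliers [17]. For systems, the closest work is [18], which proves polyhedricity for affine constraints with linearly independent active normals. For general convex sets, directional differentiability is equivalent to a second-order property of the constraint [5], which may fail.

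This paper has three goals:

(i) to construct a substitute for the directional derivative which exists for every closed convex $K$ with nonempty interior;

(ii) to derive from it exact optimality conditions in every dimension, of M-type outside an explicit exceptional set and of C-type on it;

(iii) to show that linearization and strong stationarity are unavailable in this generality.

The main result is Theorem 4.3. Under control constraints alone it needs no qualification condition. State constraints need calmness together with a compactness or regularity assumption. The exceptional set is empty for polyhedra, in particular for the half-line, and for $C^2$ bodies. The theorem also covers sets such as the Lorentz and semidefinite cones.

Section 2 states the problem and collects approximation results. Section 3 constructs the substitute for the derivative and treats the case without control or state constraints. These constraints are added in Section 4. Section 5 contains the counterexample.

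We write $R_C(v)=\mathbb R_+(C-v)$, $T_C(v)$ and $N_C(v)$ for the radial, tangent and normal cones of a convex set $C$. For a closed set $A$, $d_A$ is the distance function, $d_A^\circ$ its Clarke derivative and $N^c_A$ the Clarke normal cone [6]. For convex $A$ one has $N_A^c=N_A$. Further, $b^\pm=\max\{\pm b,0\}$, and $c$ denotes various constants.

## 2 Problem formulation and preliminaries

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $Y=H_0^1(\Omega;\mathbb R^m)$ with $\|y\|=\|\nabla y\|_{L^2}$. Let $K\subset\mathbb R^m$ be closed and convex with $0\in K$ and an interior point $z^\circ$. Put $D=\{y\in Y;\ y(s)\in K\text{ a.e.}\}$. We consider the MPEC

$$
\begin{array}{ll}
\text{minimize}&\varphi(x,y)\\
\text{subject to}&0\in\mathscr Ay-Bx+a+N_D(y),\quad x\in\omega,\quad Ey\in\Xi .
\end{array}\tag{2.1}
$$

Here $X,W$ are Banach spaces, $B:X\to Y^*$ and $E:Y\to W$ are bounded and linear, $a\in Y^*$, the sets $\omega\subset X$ and $\Xi\subset W$ are closed, and $\varphi$ is continuously differentiable. With a bounded measurable tensor $\mathbf A$, not necessarily symmetric, and some $\alpha>0$,

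$$\langle\mathscr Av,w\rangle=\int_\Omega\mathbf A\nabla v:\nabla w\,ds,\qquad\langle\mathscr Av,v\rangle\ge\alpha\|v\|^2 .$$

The solution $S(f)$ of $f\in\mathscr Ay+a+N_D(y)$ is unique and Lipschitz in $f\in Y^*$. In [14], $K=[0,\infty)$ and $B,E$ are identities.

Sobolev functions are taken quasi-continuous, and pointwise relations hold quasi everywhere (q.e.) unless a measure is named; see [2, Section 6.4.3]. We use the following facts freely. A convergent sequence in $Y$ has a q.e. convergent subsequence. Superposition with a Lipschitz map preserves boundedness in $H^1$. Products of uniformly bounded $H^1$-convergent sequences converge in $H^1$.

For $z\in K$ the cone $N_K(z)$ is pointed. Let $\mathcal N(z)$ be the set of unit generators of its extreme rays. The set

$$\mathcal W=\{(z,\pi)\in\mathbb R^{2m};\ z+t\pi\in\operatorname{int}K\text{ for some }t>0\}$$

is open, and for $z\in K$ it contains $(z,\pi)$ exactly when $\pi\in\operatorname{int}T_K(z)$. By convexity, each compact $\mathcal W_0\subset\mathcal W$ admits $t,\delta>0$ such that

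$$z+t(\pi+b)\in K\quad\text{whenever }(z,\pi)\in\mathcal W_0,\ z\in K,\ |b|\le\delta.\tag{2.2}$$

**Definition 2.1.** A *chart* is a $C^2$ diffeomorphism $\Phi$ from an open set $U\subset\mathbb R^m$ onto an open subset of $\mathbb R^m$ such that $K\cap U=\Phi^{-1}(P)$ for a polyhedral cone $P=\{u;\ \ell_i\cdot u\le0\ \forall i\}$. We take this description of $P$ irredundant. A point of $K$ is *regular* if it lies in the domain of a chart, and *singular* otherwise.

For $\nu\in N_K(z)$ put $L(z,\nu)=\operatorname{span}(T_K(z)\cap\nu^\perp)$. If $z$ is regular, write $\nu=\Phi'(z)^T\lambda$ and define

$$H_{z,\nu}(w,w')=\lambda\cdot\Phi''(z)[w,w'],\qquad w,w'\in L(z,\nu).$$

This is the usual curvature term of the reduction approach [2]. At singular points we put $H_{z,\nu}=0$.

**Lemma 2.2.** *Let $z$ be regular, $t_j\downarrow0$, $w_j\to w$, $z+t_jw_j\in K$ and $\nu\cdot w=0$. Then $\liminf(-\nu\cdot w_j/t_j)\ge\frac12H_{z,\nu}(w,w)$. The form $H_{z,\nu}$ is positive semidefinite and independent of the chart.*

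*Proof.* Since $\lambda\in N_P(\Phi(z))$,

$$0\ge\lambda\cdot(\Phi(z+t_jw_j)-\Phi(z))=t_j\,\nu\cdot w_j+\tfrac12t_j^2H_{z,\nu}(w,w)+o(t_j^2).\tag{2.3}$$

This gives the first claim. For $w\in T_K(z)\cap\nu^\perp$, equality is attained by choosing $\Phi(z+t_jw_j)=\Phi(z)+t_j\Phi'(z)w$. Hence on this cone the quadratic form is nonnegative and independent of the chart. Independence extends to the span.

Now take $u$ in the relative interior of $F=T_P(\Phi(z))\cap\lambda^\perp$. For small $\varepsilon>0$, $\lambda$ is normal to $P$ at $\Phi(z)+\varepsilon u$, and $T_P(\Phi(z)+\varepsilon u)\cap\lambda^\perp=\operatorname{span}F$. Apply nonnegativity at the preimage of this point and let $\varepsilon\downarrow0$. □

**Definition 2.3.** A *weight* is a nonnegative $\theta\in H^1(\Omega)\cap L^\infty(\Omega)$ such that $\|g\nabla\theta\|_{L^2}\le c\|\nabla g\|_{L^2}$ for all $g\in H_0^1(\Omega)$.

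Multiplication by a weight is bounded on $Y$. Sums, products and nonnegative Lipschitz functions of weights are weights. Part (ii) below is modelled on the use of subsolutions as cut-off functions in [7].

**Lemma 2.4.**

*(i) Let $b,g\in H_0^1(\Omega)$ be nonnegative with $b=0$ on $\{g=0\}$. Then $b$ is an $H_0^1$-limit of functions $b'$ with $0\le b'\le\min\{b,Mg\}$, where $M$ depends on $b'$.*

*(ii) Every bounded nonnegative $b\in H_0^1(\Omega)$ is an $H_0^1$-limit of weights $\theta\le b$.*

*(iii) Let $w\in Y$ and $g\in H_0^1(\Omega;\mathbb R^l)$. Let $\mathcal O_\iota\subset\mathbb R^l$ be open sets with union $\mathcal O$, and suppose $w=0$ on $\{g\notin\mathcal O\}$. Then $\theta_kw\to w$ in $Y$ and q.e. for some weights $\theta_k\le1$. Each $\theta_k$ is a finite sum of weights, and each summand vanishes unless $(s,g(s),w(s))$ lies in a compact subset of one $\Omega\times\mathcal O_\iota\times\mathbb R^m$.*

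*(iv) If $w,p\in Y$ and $w(s)\in\mathbb R_+p(s)$, then $w$ is a limit in $Y$ of functions $\theta p$ with $\theta$ a weight and $|\theta p|\le|w|$.*

*Proof.* (i) By [2, Theorem 6.57], $-b$ is tangent at $g$ to the cone of nonnegative functions. So there are $z_k\to-b$ with $z_k\ge-M_kg$. Take $\min\{b,z_k^-\}$.

(ii) Let $\theta_k$ minimize $\|\nabla\theta\|_{L^2}^2+k\|\theta-b\|_{L^2}^2$ subject to $0\le\theta\le b$. Comparison with $b$ shows that $\theta_k\to b$ in $H^1_0$. For $g\in C_c^\infty(\Omega)$, the variation $\theta_k(1-\varepsilon g^2)$ gives

$$\|g\nabla\theta_k\|_{L^2}^2\le2\|b\|_\infty\|g\nabla\theta_k\|_{L^2}\|\nabla g\|_{L^2}+k\|b\|_\infty^2\|g\|_{L^2}^2 .$$

Hence $\theta_k$ is a weight.

(iii) Put

$$h=\min\{\operatorname{dist}(s,\partial\Omega),\ \operatorname{dist}(g,\mathbb R^l\setminus\mathcal O),\ |w|,\ (1+|g|+|w|)^{-1}\}.$$

Apply (i) to $|w|$ and $h$, and replace each approximant $b'$ by $(b'-\delta)^+$ with small $\delta$. This gives bounded $b_k\to|w|$ with $0\le b_k\le|w|$, vanishing unless $h\ge\delta_k>0$. Let $\vartheta_k=b_k/\max\{|w|,\delta_k\}\in H_0^1(\Omega)$.

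Then $\vartheta_kw$ is the projection of $w$ onto the ball of radius $b_k$, a Lipschitz function of $(w,b_k)$. Hence $\vartheta_kw\rightharpoonup w$, and by Mazur's lemma convex combinations $\vartheta w$ converge strongly. Split each $\vartheta$ into pieces $\chi(g)\vartheta$ by a smooth partition of unity subordinate to the $\mathcal O_\iota$, and approximate each piece by (ii). The products with $w$ converge because $w$ is bounded on $\{\vartheta>0\}$.

(iv) By (iii) we may assume that $w$ is bounded and vanishes unless $\delta\le|p|\le1/\delta$. Apply (ii) to $|w|/\max\{|p|,\delta\}$. □

Fix now $y\in D$ and $\mu\in N_D(y)$. The field $y^\circ=(z^\circ-y)/(1+|z^\circ-y|)$ takes values in $\operatorname{int}T_K(y)$. Representations like the following go back to [3]; see also [18].

**Lemma 2.5.** *One has $\mu=\nu\sigma$, where $\sigma\ge0$ is a Radon measure vanishing on sets of zero capacity, and $|\nu|=1$, $\nu\in N_K(y)$ $\sigma$-a.e. The formula $\langle\mu,w\rangle=\int\nu\cdot w\,d\sigma$ holds if $w\in Y$ is bounded with compact support, or if $\nu\cdot w\le0$ $\sigma$-a.e. If $v_j\rightharpoonup v$ in $Y$, a subsequence converges to $v$ $\sigma$-a.e.*

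*Proof.* Below, $\rho\in C_c^\infty(\Omega;[0,1])$. If $w$ is smooth, uniformly small and supported in $\{\rho=1\}$, then $(1-\rho)y+\rho z^\circ+w\in D$. Thus $\langle\mu,w\rangle\le\langle\mu,\rho(y-z^\circ)\rangle$, so $\mu$ is a Radon measure. Let $\nu\sigma$ be its polar decomposition.

For a compact set of zero capacity, take cut-offs $\rho_k\to0$ in $H_0^1$ which equal one on it and whose supports shrink to it. Testing with $\rho_kw$, $w$ smooth, shows that $\mu$ vanishes on this set. By inner regularity $\sigma$ charges no set of zero capacity. Mollification now gives the formula for bounded $w$ with compact support.

Testing with $\rho(z-y)/(1+|z-y|)$, for $z$ in a countable dense subset of $K$, yields $\nu\in N_K(y)$. If $\nu\cdot w\le0$, the formula follows from Lemma 2.4(iii), Fatou's lemma and dominated convergence.

Finally, $\rho\min\{1,|v_j-v|\}y^\circ\rightharpoonup0$ in $Y$ and $\nu\cdot y^\circ<0$ $\sigma$-a.e. Applying $\mu$ and exhausting $\Omega$ proves the last claim. □

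We associate with $(y,\mu)$ the objects

$$
\begin{aligned}
q(w,w')&=\int_\Omega H_{y(s),\nu(s)}(w(s),w'(s))\,d\sigma,\\
V&=\{w\in Y;\ w\in L(y,\nu)\ \sigma\text{-a.e.},\ q(w,w)<\infty\},\\
C&=\{w\in V;\ w\in T_K(y)\text{ q.e.}\}.
\end{aligned}\tag{2.4}
$$

By Fatou's lemma, $V$ is a Hilbert space with $\|w\|_V^2=\|w\|^2+q(w,w)$, and $C$ is a closed convex cone. Weights act boundedly on $V$, and on $V^*$ by $\langle\theta\zeta,w\rangle=\langle\zeta,\theta w\rangle$. For $w\in V$, the approximations in Lemma 2.4(iii),(iv) converge in $V$ by dominated convergence. We regard elements of $Y^*$ as elements of $V^*$ by restriction. They are dense there, because $V$ is reflexive and embeds injectively in $Y$.

A *patch* is a set $\Sigma=\{s\in\Omega_0;\ y(s)\in U_0\}$, where $\Omega_0\subset\Omega$ is compact and $U_0$ is a compact subset of a chart domain $U$. Let $\kappa=\rho(s)\chi(y)$, where $\rho\in C_c^\infty(\Omega;[0,1])$ and $\chi\in C_c^\infty(U;[0,1])$ equal one on $\Omega_0$ and $U_0$. Put

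$$n_i=\kappa\,\Phi'(y)^T\ell_i,\qquad h_i=-\kappa\,\ell_i\cdot\Phi(y)\ge0 .$$

These functions lie in $H_0^1\cap L^\infty$. For $s\in\Sigma$, the vectors $n_i(s)$ with $h_i(s)=0$ are, up to positive factors, the elements of $\mathcal N(y(s))$.

Let $w\in V$ be bounded and vanish outside $\Sigma$, and write $w_i=n_i\cdot w$. We call $w'\in V$ *subordinate* to nonnegative functions $(b_i^\pm)$ if

$$|w'|\le c_\Sigma|w|,\qquad-b_i^-\le n_i\cdot w'\le b_i^+\quad\forall i,$$

where $c_\Sigma=\max_{U_0}|\Phi'||(\Phi')^{-1}|$. On bounds such as $b_i^\pm$ and $g_i^\pm$, the signs are only labels.

**Lemma 2.6.**

*(i) If $0\le b_{i,k}^\pm\le w_i^\pm$ and $b_{i,k}^\pm\rightharpoonup w_i^\pm$ in $H_0^1(\Omega)$, there are $w^k\rightharpoonup w$ in $V$ subordinate to $(b^\pm_{i,k})$.*

*(ii) Let $g_i^\pm\in H_0^1(\Omega)$ be nonnegative with $w_i^\pm=0$ on $\{g_i^\pm=0\}$. Then $w$ is a strong limit in $V$ of functions, each subordinate to $(\min\{w_i^\pm,Mg_i^\pm\})$ for some $M$.*

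*Proof.* Let $\Pi(u,b)$ be the Euclidean projection of $u$ onto $\{u';\ -b_i^-\le\ell_i\cdot u'\le b_i^+\ \forall i\}$. This set contains $0$, so $|\Pi(u,b)|\le|u|$. The projection onto a nonempty polyhedron is jointly Lipschitz in the point and the right-hand side [19]. Put

$$w^k=\Phi'(y)^{-1}\Pi(\Phi'(y)w,b_k)\ \text{ on }\Sigma,\qquad w^k=0\ \text{ elsewhere}.$$

This sequence is bounded in $Y\cap L^\infty$ and tends to $w$ in $L^2$. The space $L(y,\nu)$ is the common kernel of some of the $n_i$, and $n_i\cdot w^k=0$ wherever $w_i=0$. Since $\sigma(\Omega_0)<\infty$, the sequence is bounded in $V$. This proves (i).

Part (ii) follows from (i), Lemma 2.4(i) and Mazur's lemma, since the functions in question form a convex set. □

## 3 Unconstrained case

Let $y=S(B\bar x)$ and $\mu=B\bar x-a-\mathscr Ay$. The difference quotients of $S$ are uniformly Lipschitz in the direction, and $Y^*$ is separable. We can therefore fix $t_j\downarrow0$ such that, for every $f\in Y^*$,

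$$v_j:=\frac{S(B\bar x+t_jf)-y}{t_j}\rightharpoonup v=:S_0f .$$

Put $r_j=v_j-v$, $\xi=f-\mathscr Av$ and $\xi_j=\xi-\mathscr Ar_j$. A tilde marks the same objects for a second direction $\tilde f$. Since $\mu+t_j\xi_j\in N_D(y+t_jv_j)$,

$$\langle\xi_j,w-v_j\rangle\le\frac1{t_j}\int\nu\cdot(v_j-w)\,d\sigma\qquad\text{if }y+t_jw\in D.\tag{3.1}$$

Here $w$ may be replaced by $v_j+\theta(w-v_j)$ for any weight $\theta\le1$. To pass to the limit we use a slicing argument familiar from homogenization, cf. [4].

**Lemma 3.1.** *For each weight $\theta$ one has $\liminf\langle\mathscr Ar_j,\theta r_j\rangle\ge0$. The same holds with $r_j-\tilde r_j$ in place of $r_j$.*

*Proof.* Write $f=-\operatorname{div}F$ with $F\in L^2$, and put $u_j=\min\{1,(|v_j|/k-1)^+\}v_j$. By (3.1) with $w=v_j-u_j$, we have $\langle\mathscr Av_j,u_j\rangle\le\langle f,u_j\rangle$. The gradients of $u_j$ and $v_j-u_j$ overlap only where $k<|v_j|<2k$. Hence

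$$\|u_j\|\le c\big(\|F\|_{L^2(\{|v_j|>k\})}+\|\nabla v_j\|_{L^2(\{k<|v_j|<2k\})}\big).$$

Given $\varepsilon>0$, the first norm is below $\varepsilon$ for all $j$ once $k\ge k_0$. If $J>\sup\|v_j\|^2/\varepsilon^2$, the second is below $\varepsilon$ for one of $k=k_0,2k_0,\dots,2^{J-1}k_0$.

Thus $r_j$ is the sum of a function bounded uniformly in $j$ and a function of norm at most $c\varepsilon$. Since $r_j\to0$ in measure, dominated convergence and Definition 2.3 give $|r_j||\nabla\rho|\to0$ in $L^2$ for every weight $\rho$. With $\rho=(\theta+\delta)^{1/2}$ it follows that

$$\langle\mathscr Ar_j,(\theta+\delta)r_j\rangle=\langle\mathscr A(\rho r_j),\rho r_j\rangle+o(1).$$

The same identity holds for $r_j-\tilde r_j$. Use coercivity and let $\delta\downarrow0$. □

Call $w\in C$ *attainable* if there are $w_j\to w$ in $Y$ such that $y+t_jw_j\in D$ for large $j$ and $-\nu\cdot w_j/t_j\to\frac12H_{y,\nu}(w,w)$ in $L^1(\sigma)$.

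**Lemma 3.2.** *A bounded $w\in C$ which vanishes outside a patch, or vanishes $\sigma$-a.e., is a limit in $V$ of attainable functions.*

*Proof.* In the first case, Lemma 2.6(ii) with $g_i^+=h_i$ and $g_i^-=w_i^-$ allows us to assume $w_i\le Mh_i$. Put $u=\Phi'(y)w$. Then $\Phi(y)+t_ju\in P$ on $\Sigma$ for large $j$. Define

$$w_j=\frac{\Phi^{-1}(\Phi(y)+t_ju)-y}{t_j}=\int_0^1(\Phi^{-1})'(\Phi(y)+\tau t_ju)\,u\,d\tau$$

on $\Sigma$, and $w_j=0$ elsewhere. Since $u\in Y\cap L^\infty$ and $\Phi^{-1}$ is $C^2$, we get $w_j\to w$ in $Y$ and uniformly. Equality holds in (2.3) $\sigma$-a.e., with a uniform remainder. Hence $w$ is attainable.

In the second case, $w_\varepsilon=w+\varepsilon|w|y^\circ$ vanishes $\sigma$-a.e. and vanishes unless $(y,w_\varepsilon)\in\mathcal W$. By Lemma 2.4(iii) and (2.2), it is a limit of functions $\theta w_\varepsilon\in R_D(y)$. These are attainable by constant sequences. □

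We call a weight $\theta\le1$ *local* if there is $\chi\in H^1(\Omega;[0,1])$ which equals one on $\{\theta>0\}$ and vanishes either outside a patch or $\sigma$-a.e. Every weight $\theta\le1$ vanishing outside a patch is local. Put $\mathscr A_qv=\mathscr Av+q(v,\cdot)\in V^*$.

**Proposition 3.3.** *The map $S_0$ extends to a Lipschitz map $V^*\to V$ with values in $C$. The set*

$$G=\{(S_0f,\ f-\mathscr A_qS_0f);\ f\in V^*\}$$

*is maximal monotone and contains $(0,0)$. For $(v,\zeta),(\tilde v,\tilde\zeta)\in G$,*

$$\theta\zeta\in N_C(v)\quad\text{for all local weights }\theta,\tag{3.2}$$

$$\langle\zeta-\tilde\zeta,\theta(v-\tilde v)\rangle\ge0\quad\text{for all weights }\theta.\tag{3.3}$$

*If $y(s)$ is regular q.e., then $v_j\to v$ strongly for every $f\in Y^*$.*

*Proof.* Let $f\in Y^*$. By (3.1) with $w=0$, the nonnegative functions $-\nu\cdot v_j/t_j$ are bounded in $L^1(\sigma)$. Also $v\in T_K(y)$ q.e., since this condition defines a closed convex subset of $Y$. Lemmas 2.2 and 2.5 and Fatou's lemma give $\nu\cdot v=0$ $\sigma$-a.e., $v\in C$, and

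$$\liminf\int-\theta\,\nu\cdot v_j/t_j\,d\sigma\ge\tfrac12q(\theta v,v)$$

for every weight $\theta$. For attainable $w$ and $\theta\le1$, insert $v_j+\theta(w_j-v_j)$ in (3.1). In the limit,

$$\limsup\langle\mathscr Ar_j,\theta r_j\rangle+\langle\xi,\theta(w-v)\rangle\le\tfrac12q(\theta w,w)-\tfrac12q(\theta v,v).\tag{3.4}$$

If $\theta$ is local, (3.4) holds for all $w\in C$. Indeed, it is continuous in $w\in V$, and bounded functions are dense in $C$. For bounded $w$ it is unchanged when $w$ is replaced by $\chi w$, to which Lemma 3.2 applies.

Drop the first term by Lemma 3.1, replace $w$ by $v+\tau(w-v)$, divide by $\tau$ and let $\tau\downarrow0$. This gives (3.2) for $\zeta=\xi-q(v,\cdot)$.

Next insert $v_j+\theta(\tilde v_j-v_j)$ in (3.1) and add the symmetric inequality. We get $\langle\xi_j-\tilde\xi_j,\theta(v_j-\tilde v_j)\rangle\ge0$. By Lemma 3.1, $\langle\xi-\tilde\xi,\theta(v-\tilde v)\rangle\ge0$ for all weights.

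Let $\mathcal U$ be the union of all chart domains. Apply Lemma 2.4(iii) with $g=y$ to a field of length $\min\{\operatorname{dist}(s,\partial\Omega),\operatorname{dist}(y,\mathbb R^m\setminus\mathcal U)\}$. It provides sums $\theta_k\le1$ of local weights which tend to one wherever $y$ is regular. The last inequality for the weight $\theta(1-\theta_k)$, together with (3.2), yields

$$\langle\xi-\tilde\xi,\theta(v-\tilde v)\rangle\ge\langle\xi-\tilde\xi,\theta\theta_k(v-\tilde v)\rangle\ge q(\theta\theta_k(v-\tilde v),v-\tilde v).$$

Letting $k\to\infty$ proves (3.3).

With $\theta=1$ we obtain $\|v-\tilde v\|_V\le c\|f-\tilde f\|_{V^*}$. So $S_0$, (3.2) and (3.3) extend to $V^*$ by density. If $(v',\zeta')$ is monotonically related to $G$, compare it with the point $(v,\zeta)\in G$ given by $f=\mathscr A_qv'+\zeta'$. Then $\langle\mathscr A_q(v'-v),v'-v\rangle\le0$, so the two points coincide. Thus $G$ is maximal.

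Finally let $y$ be regular q.e. By Lemma 2.4(iii), $\theta_kv\to v$ for sums $\theta_k\le1$ of local weights. Use (3.4) with $w=v$ for each summand, and with $w=0$ for $1-\theta_k$. Adding gives $\alpha\limsup_j\|r_j\|^2\le\langle\xi,(1-\theta_k)v\rangle$, and the right-hand side tends to zero. □

The set $G$ need not be a cone and may depend on $(t_j)$. Nevertheless, maximality turns (3.2) and (3.3) into admissible variations. We call $(e,p)\in V^*\times V$ an *$\varepsilon$-normal* at $(v,\zeta)\in G$ if

$$\langle e,v'-v\rangle+\langle\zeta'-\zeta,p\rangle\le\varepsilon\|(v'-v,\zeta'-\zeta)\|_{V\times V^*}$$

for all $(v',\zeta')\in G$ near $(v,\zeta)$.

**Lemma 3.4.** *Let $(e,p)$ be an $\varepsilon$-normal at $(v,\zeta)$ and let $\theta$ be a local weight. Then*

*(i) $\operatorname{dist}_V(p,\,T_C(v)\cap(\theta\zeta)^\perp)\le\varepsilon$;*

*(ii) $\langle e,\theta w\rangle\le\varepsilon\|\theta w\|_V$ for all $w\in\operatorname{cl}(R_C(v)\cap(\theta\zeta)^\perp)$;*

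*(iii) $\langle e,\rho p\rangle\le c\varepsilon$ for each weight $\rho$ with $\inf\rho>0$, where $c$ depends only on $\rho,e,p$.*

*Proof.* Let $(\tilde v,\tilde\zeta)\in G$ be arbitrary.

(i) For $\zeta'\in N_C(v)$, $b\ge0$ and $\tau>0$ with $\tau b\le1$,

$$
\begin{aligned}
\langle\zeta+\tau(\zeta'-b\theta\zeta)-\tilde\zeta,v-\tilde v\rangle
={}&\langle\zeta-\tilde\zeta,(1-\tau b\theta)(v-\tilde v)\rangle\\
&+\tau b\langle\theta\tilde\zeta,\tilde v-v\rangle+\tau\langle\zeta',v-\tilde v\rangle\ge0 .
\end{aligned}
$$

By maximality, $(v,\zeta+\tau(\zeta'-b\theta\zeta))\in G$. Hence $\langle\cdot,p\rangle\le\varepsilon\|\cdot\|_{V^*}$ on the convex cone $N_C(v)-\mathbb R_+\theta\zeta$. Its polar is $T_C(v)\cap(\theta\zeta)^\perp$, so Moreau's decomposition gives (i).

(ii) If $v+\tau w\in C$ and $\langle\theta\zeta,w\rangle=0$, then $\theta\zeta\in N_C(v+\tau w)$. Therefore

$$\langle\zeta-\tilde\zeta,v+\tau\theta w-\tilde v\rangle=\langle\zeta-\tilde\zeta,(1-\theta)(v-\tilde v)\rangle+\langle\theta\zeta-\theta\tilde\zeta,v+\tau w-\tilde v\rangle\ge0 .$$

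So $(v+\tau\theta w,\zeta)\in G$, and (ii) follows.

(iii) We localize the positivity argument for coderivatives from [16]. For $\tau\in[0,1]$ put $\rho_\tau=1-\tau+\tau\rho$ and $G_\tau=\{(v',\zeta'/\rho_\tau);\ (v',\zeta')\in G\}$. These sets are monotone by (3.3). Let $\mathcal J:V\to V^*$ be the Riesz map.

Suppose $G_\tau$ is maximal. By Minty's theorem, $\mathcal Jv'+\zeta'=f$ has a solution in $G_\tau$, with $\zeta'$ nonexpansive in $f$. Multiplication by $\rho_\tau/\rho_{\tau'}-1$ has norm at most $c|\tau-\tau'|$. When this is below one, the contraction principle solves $\mathcal Jv'+(\rho_\tau/\rho_{\tau'})\zeta'=f$ in $G_\tau$. Then $G_{\tau'}$ is maximal. After finitely many steps, $G_1$ is maximal.

Thus for each $t>0$ there is $(v+tw,\zeta+t\zeta')\in G$ with $\mathcal Jw+\zeta'/\rho=\mathcal J(\rho p)+e$. Monotonicity gives $\langle\zeta'/\rho,w\rangle\ge0$, hence $\|(w,\zeta')\|\le c$. Expanding $\langle\zeta'/\rho-e,w-\rho p\rangle\le0$, we find for small $t$

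$$\langle e,\rho p\rangle\le\langle e,w\rangle+\langle\zeta',p\rangle\le c\varepsilon .\qquad\square$$

From now on, the objects $\nu,\sigma,q,V,C,G$ refer to the local solution under consideration.

**Theorem 3.5.** *Let $(\hat x,\hat y)$ be a local solution of (2.1) with $\omega=X$ and $\Xi=W$, and let $B$ have dense range. Then there are $p\in C$ and $\eta\in Y^*$ such that*

$$0=\nabla_x\varphi(\hat x,\hat y)+B^*p,\qquad0=\nabla_y\varphi(\hat x,\hat y)-\mathscr A^*p+\eta .$$

*Moreover,*

$$\langle\eta,w\rangle+q(p,w)\le0\tag{3.5}$$

*for every $w\in C$ which vanishes q.e. where $\hat y$ is singular, or vanishes $\sigma$-a.e., or satisfies $w\in\mathbb R_+p$ q.e.*

*Proof.* Optimality gives $\langle\nabla_x\varphi,h\rangle+\langle\nabla_y\varphi,S_0Bh\rangle\ge0$ for all $h\in X$. Hence $|\langle\nabla_x\varphi,h\rangle|\le c\|Bh\|_{V^*}$, so $\nabla_x\varphi=-B^*p$ for some $p\in V$. By density, $\langle f,p\rangle\le\langle\nabla_y\varphi,S_0f\rangle$ for all $f\in V^*$.

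With $\eta=\mathscr A^*p-\nabla_y\varphi$, this says that $(\eta+q(p,\cdot),p)$ is a $0$-normal at $(0,0)$. Lemma 3.4(i) gives $p\in C$. The first two kinds of test functions are covered by Lemma 3.4(ii) and Lemma 2.4(iii), used with $g=\hat y$ and the chart domains, or with $g=w$ and $\mathbb R^m\setminus\{0\}$. The third kind is covered by Lemma 3.4(iii), with $\rho=\theta+\delta$ and $\delta\downarrow0$, and Lemma 2.4(iv). □

## 4 Constrained case

With constraints, approximate multipliers converge in general only weakly, and their sign properties can be lost. The next lemma avoids this limit by finding one multiplier which is an $\varepsilon$-normal for every $\varepsilon$. Selecting an M-multiplier from a convex set of candidates is an idea of Harder [8], see also [10]; the selection here is a different one.

We use the fact that a nonempty closed bounded convex subset $\Lambda$ of a Hilbert space has a *strongly exposed* point $\bar\lambda$ [15, Chapter 5]. This means that, for some continuous linear functional, every maximizing sequence in $\Lambda$ converges to $\bar\lambda$ in norm. We write $h_\Lambda$ for the support function of $\Lambda$.

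**Lemma 4.1.** *Let $G\ni0$ be a closed subset of a Hilbert space. Let $\Lambda$ be a nonempty closed bounded convex subset of the dual with $h_\Lambda\ge0$ on $G$. Then there is $\bar\lambda\in\Lambda$ such that, for every $\varepsilon>0$, some $z\in G$ satisfies*

$$\langle\bar\lambda,z'-z\rangle\ge-\varepsilon\|z'-z\|\quad\text{for all }z'\in G\text{ near }z .$$

*Proof.* By weak compactness, the assumptions on $\Lambda$ are preserved under intersections of chains. By Zorn's lemma we may take $\Lambda$ minimal. If it is a singleton, take $z=0$.

Otherwise let $\bar\lambda$ be strongly exposed, and let $R$ bound the norms in $\Lambda$. Cutting off a thin slice gives a nonempty closed convex $\Lambda'\subset\Lambda$ with $\bar\lambda\notin\Lambda'$, such that $\Lambda\setminus\Lambda'$ lies within $\varepsilon/2$ of $\bar\lambda$. The function $g=h_\Lambda-h_{\Lambda'}$ is $2R$-Lipschitz.

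Let $\tau=\min\{1/2,\varepsilon/(8R)\}$. The weakly compact convex set $(1-\tau)\Lambda+\tau\Lambda'\subset\Lambda$ misses the extreme point $\bar\lambda$. By minimality its support function is negative at some $z_0\in G$, that is,

$$0\le h_\Lambda(z_0)<\tau g(z_0).$$

Ekeland's principle gives $z\in G$ with $\|z-z_0\|\le g(z_0)/(4R)$ which minimizes $h_\Lambda+4R\tau\|\cdot-z\|$ on $G$. In particular $g(z)>0$. So for $z'\in G$ near $z$, the value $h_\Lambda(z')$ is attained at some $\lambda'\notin\Lambda'$. Then

$$\langle\lambda',z'-z\rangle\ge h_\Lambda(z')-h_\Lambda(z)\ge-\tfrac\varepsilon2\|z'-z\|,$$

and $\|\lambda'-\bar\lambda\|\le\varepsilon/2$ finishes the proof. □

For $v\in C$, let $\mathcal T(v)$ consist of all $w\in V$ such that, for q.e. $s$,

$$n\cdot w(s)\le0\quad\text{whenever }n\in N_K(y(s)),\ n\cdot v(s)=0 .$$

This set is closed and contains $R_C(v)$, hence also $T_C(v)$. Put $\beta(\pi)=\pi/(1+|\pi|)$.

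**Lemma 4.2.** *Let $\zeta\in N_C(v)$, and let $w\in\mathcal T(v)$ be bounded and vanish outside a patch. Then $\langle\zeta,w\rangle\le0$. In case of equality, $w\in\operatorname{cl}(R_C(v)\cap\zeta^\perp)$.*

*Proof.* Apply Lemma 2.6(ii) with $g_i^+=h_i+|n_i\cdot\beta(v)|$ and $g_i^-=w_i^-$. The approximants $w'$ satisfy $n_i\cdot w'\le-Mn_i\cdot v$ on $\Sigma\cap\{h_i=0\}$. So $v+w'/M\in C$, which gives the first claim.

Moreover $w-w'\in\mathcal T(v)$, so the first claim yields $\langle\zeta,w\rangle\le\langle\zeta,w'\rangle\le0$. This gives the second. □

As in [14, Proposition 4.5], the qualification condition is calmness at $(0,\hat x)$ of the map $b\mapsto\{x\in\omega;\ ES(Bx)-b\in\Xi\}$. If $\mathcal F$ denotes the set of feasible controls, it reads

$$d_{\mathcal F}(x)\le c\,d_\Xi(ES(Bx))\quad\text{for all }x\in\omega\text{ near }\hat x.\tag{4.1}$$

**Theorem 4.3.** *Let $(\hat x,\hat y)$ be a local solution of (2.1) satisfying (4.1). Assume that $E$ is compact or that $\hat y(s)$ is regular q.e. Then there are $p\in Y$, $\eta\in Y^*$, $\gamma\in N^c_\omega(\hat x)$ and $\psi\in N^c_\Xi(E\hat y)$ such that*

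$$
\begin{aligned}
0&=\nabla_x\varphi(\hat x,\hat y)+B^*p+\gamma,\\
0&=\nabla_y\varphi(\hat x,\hat y)-\mathscr A^*p+\eta+E^*\psi .
\end{aligned}\tag{4.2}
$$

*With the exceptional set*

$$Z=\{s;\ \hat y(s)\text{ is singular and neither }p(s)\text{ nor }-p(s)\text{ lies in }\operatorname{int}T_K(\hat y(s))\},$$

*they satisfy the following conditions:*

*(i) $p\in L(\hat y,\nu)$ $\sigma$-a.e. and $q(p,p)<\infty$;*

*(ii) $\langle\eta,w\rangle+q(p,w)\le0$ for all $w\in V$ which vanish q.e. on $Z$ and satisfy, for q.e. $s$ and all $n\in\mathcal N(\hat y(s))$,*

$$n\cdot w(s)=0\ \text{ if }n\cdot p(s)=0,\qquad n\cdot w(s)\le0\ \text{ if }n\cdot p(s)<0;\tag{4.3}$$

*(iii) $\langle\eta,w\rangle+q(p,w)\le0$ for all $w\in V$ with $w\in\mathbb R_+p$ q.e.*

*Without state constraints ($W=\Xi=\{0\}$), both assumptions hold automatically.*

*Proof.* We write $y=\hat y$.

*Step 1. Choice of the multipliers.* By (4.1) and exact penalization [6, Proposition 2.4.3], $\hat x$ is an unconstrained local minimizer of

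$$\varphi(x,S(Bx))+c_1d_\omega(x)+c_2d_\Xi(ES(Bx))$$

for some $c_1,c_2$. By compactness of $E$ or by Proposition 3.3, $Ev_j\to Ev$ strongly. Difference quotients along $(t_j)$ therefore give $\Gamma_1(h)+\Gamma_2(S_0Bh)\ge0$ for all $h\in X$, where

$$\Gamma_1(h)=\langle\nabla_x\varphi,h\rangle+c_1d^\circ_\omega(\hat x;h),\qquad\Gamma_2(v)=\langle\nabla_y\varphi,v\rangle+c_2d^\circ_\Xi(Ey;Ev).$$

Let $l$ be a Lipschitz constant of $\Gamma_2\circ S_0$ on $V^*$, and put

$$\Gamma(f)=\inf_{h\in X}\{\Gamma_1(h)+l\|f-Bh\|_{V^*}\}.$$

Then $\Gamma+\Gamma_2\circ S_0\ge0$, and $\Gamma$ is finite, sublinear and continuous. Since $\Gamma\circ B\le\Gamma_1$, each $\pi\in\partial\Gamma(0)\subset V$ satisfies $B^*\pi\in\nabla_x\varphi+N^c_\omega(\hat x)$. Also $\partial\Gamma_2(0)\subset\nabla_y\varphi+E^*N^c_\Xi(Ey)$ in $Y^*$.

The weakly compact convex set

$$\Lambda=\{(\mathscr A_q^*\pi+g,\ \pi);\ \pi\in\partial\Gamma(0),\ g\in\partial\Gamma_2(0)\}\subset V^*\times V$$

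has the support function $(v,\zeta)\mapsto\Gamma(\mathscr A_qv+\zeta)+\Gamma_2(v)$, which is nonnegative on $G$. Let $\pi,g$ represent the element $\bar\lambda$ from Lemma 4.1. Put

$$p=-\pi,\qquad\eta=\mathscr A^*p-g,\qquad e=\eta+q(p,\cdot).$$

Then (4.2) and (i) hold. For every $k$, the pair $(e,p)=-\bar\lambda$ is a $(1/k)$-normal at some $(v_k,\zeta_k')\in G$. Lemma 3.4(iii) and Lemma 2.4(iv) now give (iii).

*Step 2. Localization of (ii).* Let $w$ be as in (ii), and put $\mathcal W^-=\{(z,\pi);\ (z,-\pi)\in\mathcal W\}$. Apply Lemma 2.4(iii) to the pair $(y,p)$ and the open sets $\mathcal W$, $\mathcal W^-$ and $U\times\mathbb R^m$, where $U$ runs through the chart domains.

It suffices to prove $\langle e,\theta w\rangle\le0$ for one summand $\theta$, associated with one of these sets $\mathcal O$. Multiply $w$ by a smooth nonnegative cut-off function of $(s,y,p,w)$ equal to one on $\{\theta>0\}$. We may then assume that $w$ is bounded and vanishes unless $(s,y,p)$ lies in a compact subset of $\Omega\times\mathcal O$. Fix $\chi\in C_c^\infty(\mathcal O;[0,1])$ with $\chi(y,p)=1$ wherever $\theta$ or $w$ is nonzero.

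Since $\nu\cdot p=0$ $\sigma$-a.e., the set where $(y,p)\in\mathcal W\cup\mathcal W^-$ is $\sigma$-null. So $\theta$ is local in all three cases. Put

$$\zeta_k=\theta\zeta_k'\in N_C(v_k),\qquad\mathcal R_k=\operatorname{cl}(R_C(v_k)\cap\zeta_k^\perp).$$

By Lemma 3.4(ii), it is enough to find $w^k\in\mathcal R_k$ with $w^k\rightharpoonup w$ in $V$, or to do so for strong approximations of $w$.

By Lemma 3.4(i), there are $p_k\in T_C(v_k)\cap\zeta_k^\perp$ with $p_k\to p$ in $V$. For a weight $\rho\le1$, both $\rho p_k$ and $(1-\rho)p_k$ lie in $T_C(v_k)$, so $\zeta_k$ annihilates both. By Lemma 2.4(iv),

$$\langle\zeta_k,u\rangle=0\quad\text{for all }u\in V\text{ with }u\in\mathbb R_+p_k\text{ q.e.}\tag{4.4}$$

*Step 3. The case $\mathcal O=\mathcal W$.* Here (4.3) gives $w\in C$, and $w=0$ $\sigma$-a.e. Put $w^k=\chi(y,p_k)w$. Then $w^k\rightharpoonup w$ and $w^k\in C\subset R_C(v_k)$.

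For $u=|w|\chi(y,p_k)p_k$, (2.2) shows that $u-\delta w^k\in C$ with some $\delta>0$. Since $\zeta_k\le0$ on $C$, (4.4) forces $\langle\zeta_k,w^k\rangle=0$. Thus $w^k\in\mathcal R_k$.

*Step 4. The case $\mathcal O=\mathcal W^-$.* Again $w^k=\chi(y,p_k)w\rightharpoonup w$. Where $w^k\ne0$, we have $n\cdot p_k>0$ for all nonzero $n\in N_K(y)$. Since $p_k\in\mathcal T(v_k)$, no such $n$ is orthogonal to $v_k$. So $(y,v_k)\in\mathcal W$ there.

By Lemma 2.4(iii) and (2.2), $w^k$ is a limit of functions $w'$ with $\pm w'\in R_C(v_k)$. These are annihilated by $\zeta_k$. Thus $w^k\in\mathcal R_k$.

*Step 5. The case $\mathcal O=U\times\mathbb R^m$.* Now $w$ vanishes outside a patch $\Sigma$. Put

$$g_i^+(p)=h_i+(n_i\cdot\beta(p))^+,\qquad g_i^-(p)=h_i+|n_i\cdot\beta(p)|.$$

By (4.3), $w_i^\pm=0$ on $\{g_i^\pm(p)=0\}$. By Lemma 2.6(ii) we may therefore assume $w_i^\pm\le Mg_i^\pm(p)$. Lemma 2.6(i) then yields $w^k\rightharpoonup w$ subordinate to $(\min\{w_i^\pm,Mg_i^\pm(p_k)\})$.

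At points of $\Sigma$ with $h_i=0$ and $n_i\cdot v_k=0$, we have $n_i\cdot p_k\le0$. Hence, at these points,

$$M\,n_i\cdot\beta(p_k)\le n_i\cdot w^k\le0 .$$

So $w^k$ and $M\kappa\beta(p_k)-w^k$ both belong to $\mathcal T(v_k)$. They are bounded and vanish outside a patch. By Lemma 4.2, $\zeta_k$ is nonpositive on each, and by (4.4) it annihilates their sum. Thus $\langle\zeta_k,w^k\rangle=0$, and Lemma 4.2 gives $w^k\in\mathcal R_k$. This proves (ii). □

**Remark 4.4.** All points are regular if $K$ is a polyhedron, a $C^2$ body, or is given by $C^2$ inequalities with independent active gradients. Then $Z=\emptyset$ and $E$ need not be compact. For the unit ball, $q(p,w)=\int p\cdot w\,d\sigma$.

For $K=[0,\infty)$ one has $q=0$. The test functions in (ii) are free where $\hat y>0$ or $p<0$. On the rest of the contact set they are nonnegative where $p>0$ and zero where $p=0$. This gives conditions (i)–(iv) of [14, Theorem 4.7], in their quasi-everywhere form, in every dimension.

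For the Lorentz cone only the vertex is singular. On $\{\hat y=0\}$, the test functions in (ii) are free where $-p\in\operatorname{int}K$ and take values in $K$ where $p\in\operatorname{int}K$.

## 5 Semidefinite case

We show that $S$ need not be directionally differentiable under the assumptions of Theorem 4.3, and that (3.5) cannot be required for all $w\in C$.

Identify $z\in\mathbb R^3$ with the polynomial $z[\tau]=z_1\tau^2+2z_2\tau+z_3$. Let $K$ be the cone of nonnegative polynomials, that is, of positive semidefinite $2\times2$ matrices. Take $\Omega=(-1,1)$, $\mathscr Ay=-y''$, $a=0$, $X=Y^*$, $B=\mathrm{Id}$, and no further constraints.

*Step 1. The reference point.* Let $J\subset\{2,3,\dots\}$ be infinite. For $j\in J$ put $s_j=2^{-j}$ and $s_j^\pm=s_j\pm s_j^6$. The functions constructed below are continuous, vanish at $\pm1$, and are affine between consecutive nodes $-1,0,s_j^-,s_j,s_j^+,1$. Define

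$$\hat y(0)=0,\qquad\hat y(s_j^\pm)=s_j^6(\tau\mp s_j)^2,\qquad\hat y(s_j)=s_j^{12}(\tau^2+1),$$

$$\langle\mu,w\rangle=-\sum_{j\in J}s_j^6\big(w(s_j^+)[s_j]+w(s_j^-)[-s_j]\big).$$

Then $\hat y\in D$ and $\mu\in N_D(\hat y)$, so $\hat y=S(\hat x)$ for $\hat x=\mathscr A\hat y+\mu$. Completing the square shows that, for $t>0$,

$$\hat y(s_j^\pm)+t\,(\tau^2-s_j^2+ts_j^{-4})\in K.\tag{5.1}$$

*Step 2. An upper estimate.* Let $t=\|x-\hat x\|>0$ and $v=(S(x)-\hat y)/t$. Then $\|v\|\le1$ and, as in (3.1), $-\langle\mu,v\rangle\le t$. All terms in the sum defining $-\langle\mu,v\rangle$ are nonnegative. Together with feasibility at $s_j$, this gives

$$v(s_j^+)[s_j]+v(s_j^-)[-s_j]\le ts_j^{-6},\qquad v(s_j)[0]\ge-s_j^{12}/t .$$

Use the identity $z[s_j]+z[-s_j]-2z[0]=2s_j^2z_1$ and the bound $|v(s)-v(s')|\le|s-s'|^{1/2}$. For the first component of $v$ we obtain

$$v_1(0)\le c\,(ts_j^{-8}+s_j^{10}/t+s_j^{1/2})\qquad\text{for all }j\in J.\tag{5.2}$$

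*Step 3. Strong stationarity fails.* Let $J=\{2,3,\dots\}$. For small $t$ choose $j$ with $s_j^9\le t<2^9s_j^9$. Then (5.2) gives $S(x)_1(0)\le c\|x-\hat x\|^{19/18}$. So $(\hat x,\hat y)$ is a local solution for the $C^1$ objective

$$\varphi(x,y)=c\|x-\hat x\|^{19/18}-y_1(0).$$

Its only multipliers are $p=0$ and $\langle\eta,w\rangle=w_1(0)$.

Let $w(0)=\tau^2$, and $w=\tau^2-s_j^2$ on $[s_j^-,s_j^+]$. Then $w\in Y$, $w\in T_K(\hat y)$ everywhere, and $\nu\cdot w=0$ $\sigma$-a.e. By (5.1) and Lemma 2.2, $q(w,w)\le4\sum s_j^2$. Hence $w\in C$, but $\langle\eta,w\rangle+q(p,w)=1$.

*Step 4. Directional differentiability fails.* Let $J=\{2,4,8,\dots\}$, $\langle f,w\rangle=w_1(0)$ and $v^t=(S(\hat x+tf)-\hat y)/t$. By (5.2), $\limsup v^t_1(0)\le0$ along $t=s_j^9$, $j\in J$.

For $k\in J$ put $t_k=s_k^{12}$ and $w^k(0)=\tau^2$. On $[s_j^-,s_j^+]$ let

$$w^k=\tau^2-s_j^2+t_ks_j^{-4}\ \text{ if }j\le k,\qquad w^k=\tau^2\ \text{ if }j>k.$$

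Checking the nodes with the help of (5.1) shows that $\hat y+t_kw^k\in D$. The $w^k$ are bounded in $Y$. Since $j>k$ implies $j\ge2k$, we have $-\langle\mu,w^k\rangle/t_k\le2\sum s_j^2$. Thus $\frac12\|w^k\|^2-\langle\mu,w^k\rangle/t_k\le b$ for some constant $b>0$.

Now $v^t$ minimizes $\frac12\|v\|^2-v_1(0)-\langle\mu,v\rangle/t$ subject to $\hat y+tv\in D$. For $t=2bt_k$, comparison with $w^k/(2b)$ gives $v^t_1(0)\ge1/(4b)$. So $v^t$ has no weak limit as $t\downarrow0$.

## 6 Conclusion

Exact pointwise optimality conditions do not require directional differentiability of the solution map. A weak limit of its difference quotients suffices, because the resulting graph is maximal monotone and stays monotone after localization.

Three restrictions remain. For nonconvex $\omega$ we use the Clarke normal cone, whereas the one-dimensional result [14, Theorem 4.7] uses the smaller limiting cone. State constraints with noncompact $E$ are covered only when the state avoids singular points of $K$. Finally, on $Z$ we obtain only conditions (i) and (iii) of Theorem 4.3. Section 5 rules out pointwise strong stationarity there, but we do not know whether (iii) is best possible.
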